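\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\title{The Price of a Saved Multiplication: Exact Operation Counts\\
for $4\times4$ and Thin Matrix Products in Constant-Free Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many additions a matrix multiplication algorithm must pay for
each multiplication it saves, and prove a lower bound over every field.
The model is that of \emph{constant-free programs}: straight-line
programs without division or additive constants, in which scalars and
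changes of basis are free.  If a bilinear scheme for an $l\times m$ by
$m\times n$ product ($l,m,n\ge2$) saves $\sigma$ of the $lmn$ schoolbook
multiplications, its three legs cost at least $2\sigma/(n-1)$,
$2\sigma/(l-1)$ and $2\sigma/(m-1)$ additions.  For $l=n\ge3$ the
resulting total holds for all constant-free programs, including those that
use commutativity or nest their products.  The bound determines exact
complexities in formats whose rank is unknown.  Among constant-free
programs, $4\times4$ multiplication takes exactly $112$ operations, and
every optimal program has $64$ multiplications and $48$ additions;
$n\times n$ multiplication takes exactly $n^3-n^2$ additions for $n\le7$;
and for all $l$ and $n$, inner dimension $2$ takes exactly $3ln$
operations and inner dimension $3$ exactly $2ln$ additions.
\end{abstract}

\section{Introduction}

The schoolbook method for the format $\langle l,m,n\rangle$, the product
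of an $l\times m$ matrix $A$ and an $m\times n$ matrix $B$, uses $lmn$
multiplications and $lmn-ln$ additions.  Fast schemes lower the first
number and, in small formats, raise the second.  How far the first can
fall is open already for $4\times4$ matrices: the rank is at least
$34$~\cite{Bl03}, and the best known schemes have $48$
products~\cite{DPS25}, or $47$ in characteristic two~\cite{Faw22}.  Work
on the second number has taken two directions.

\paragraph{Additions at a fixed rank.}  Seven-product $2\times2$ schemes
need $15$ additions~\cite{Pro76,Bsh95}, or $12$ in the alternative-basis
model of Karstadt and Schwartz~\cite{KS20}, where the inputs and outputs
may be held in any basis.  For rank-23 $3\times3$ schemes without basis
change, the minimum over $\F_2$ and $\mathbb Z$ lies between $50$ and
$55$~\cite{Opt26}.  With basis change, Nielsen reached $52$~\cite{Nie26},
and Stapleton and Perminov reached $51$~\cite{SP26}.
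Sidebottom~\cite{Sid26} found further $51$-addition classes and proved the
count optimal for each.  His bounds treat each of the three linear stages,
or \emph{legs}, of a given scheme by counting its distinct forms and its
three-term relations.

\paragraph{Additions at every rank.}  Kirkpatrick's bound of
$(l+n-1)(m-1)$ additions~\cite{Kir72} gives $21$ for $4\times4$.  Raz
proved an $\Omega(n^2\log n)$ size bound for real or complex circuits with
bounded coefficients~\cite{Raz03}.  Closest to our method,
Sergeev~\cite{Ser25} converts the distance of a code into asymptotic lower
bounds on additions, with applications to bilinear matrix multiplication
over $\F_2$.  These results do not decide whether the schoolbook method is
optimal at size four.

The legs in~\cite{Sid26} cost $11$ to $14$ additions each and save four
multiplications, while the schoolbook legs cost nothing.  This suggests
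asking for the least cost of a leg as a function of the number of
multiplications \emph{saved}, with no scheme given in advance.  A good
enough answer decides whether saving pays without determining how much can
be saved.

\paragraph{Contributions.}  All results hold over every field, for the
constant-free programs of Section~\ref{sec:model}.
\begin{enumerate}
\item \textbf{A price for every format} (Theorem~\ref{thm:main}).  In a
  bilinear scheme that saves $\sigma$ multiplications, a leg costs at
  least $2\sigma/(k-1)$ additions, where $k\ge2$ is the side of the format
  that does not index that leg's matrix.  The output bound holds for all
  constant-free programs, and so does the sum of the three bounds when
  $l=n\ge3$.
\item \textbf{Exact counts for square matrices}
  (Section~\ref{sec:result}).  The optimum for $4\times4$ is $112$
  operations, attained only with $64$ multiplications.  The least numbers
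  of additions for $n=4,5,6,7$ are $48$, $100$, $180$ and $294$, however
  many multiplications are allowed.
\item \textbf{Infinite families} (Table~\ref{tab:exact}).  The schoolbook
  method minimizes operations in every format $\langle l,2,n\rangle$ and
  $\langle3,m,3\rangle$, and additions in every format
  $\langle l,3,n\rangle$ and $\langle5,m,5\rangle$.  The first statement
  fails at inner dimension $4$ (Section~\ref{sec:loses}).
\item \textbf{An elimination lemma} (Section~\ref{sec:method}).  It trades
  multiplications against additions using only the supports of subspaces
  of dimension one and two.  It also lets us add the input and output
  costs when the same gates serve both.
\end{enumerate}

We use several classical ideas: substitution~\cite{Win70}, passage to
quadratic parts~\cite{Str73}, the codes attached to a bilinear
algorithm~\cite{BD78,LW77}, and transposition~\cite{KKB88}.  The versions
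we need are proved below, and no proof relies on computation.

\section{The cost model}\label{sec:model}

Fix a field $\F$ and $l,m,n\ge2$, and let
$X=\F^{l\times m}\oplus\F^{m\times n}$ be the space of pairs $(A,B)$.  A
\emph{constant-free program}, or simply a \emph{program}, starts from any
basis of the linear forms on $X$.  Each step appends an \emph{addition}
$\alpha f+\beta g$, a \emph{scaling} $\alpha f$, or a
\emph{multiplication} $fg$, where $f,g$ are earlier values and
$\alpha,\beta\in\F$.  Some $ln$ values, the outputs, must form a basis of
the span of the entries of $AB$, as polynomials in commuting variables.
Additions and multiplications count as one \emph{operation} each, and
scalings are free.

A program is \emph{bilinear} if it has three separate linear stages: one
computes forms in $A$, one computes forms in $B$, and one combines products
of the former with the latter.  This includes the flat and
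alternative-basis models of~\cite{Sid26}.  A program built from the matrix
entries by $+$, $-$ and $\times$ that is correct over every ring is a
program in our sense over each field.

Regard the result of each multiplication as a new variable $p_i$, so that
every value is a linear form in $X$ and the $p_i$.  No value has a
constant term.  Hence the polynomial $p_i$ has no linear part, and its
quadratic part is $u_iv_i$, where $u_i,v_i$ are the $X$-parts of its two
factors.  The outputs have no linear part, so they are linear forms in the
$p_i$ alone.  Call a multiplication \emph{effective} if it occurs in one of
these forms, and number the effective ones $1,\dots,r$.  The outputs are
then $Wp$, where $W$ is an $ln\times r$ matrix of rank $ln$ with no zero
column.  Taking quadratic parts gives
\begin{equation}\label{eq:quad}
AB=\sum_{i=1}^r u_i\,v_i\,W_i,\qquad W_i\in\F^{l\times n}.
\end{equation}
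Throughout, $t$ is the number of additions and $\sigma=\max(lmn-r,0)$.

\paragraph{Networks.}  A \emph{network} is a matrix $H$ over $\F$.  Its
columns are \emph{nodes} and its rows are linear equations on them.  The
\emph{length} of a row and the \emph{degree} of a node are their numbers of
nonzero entries.  The \emph{cost} is
\[
c(H)=\sum_{\text{rows}}\max(\text{length}-2,\,0),
\]
so a row of length three, the analogue of a sum triple in~\cite{Sid26},
costs one.  Put $K=\ker H$.  For a set $P$ of nodes, $K|_P$ is the
projection of $K$ to $P$, and $K_P$ is the subspace of $K$ vanishing on $P$.

A \emph{marked} network also has finitely many marks, each placed on a
node; $\mu(v)$ is the number on $v$.  The \emph{support} $\supp x$ of
$x\in K$ is the set of marks on nodes where $x$ is nonzero.  The
\emph{weight} $\wt(S)$ of a subspace is the size of the union of its
supports.

The network of a program has a node for each value and an extra copy of
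each output.  It has a row for each addition, scaling and copy, and a row
$p_i=0$ for each ineffective multiplication.  If $P$ consists of the
effective products and the output copies, then
\begin{equation}\label{eq:net}
c(H)\le t,\qquad K|_P=\{(p,Wp):p\in\F^r\},\qquad K_P\cong X .
\end{equation}

\begin{proposition}[transposition]\label{prop:transpose}
Let $W$ be a $q\times r$ matrix of rank $q$ with no zero column, and let
$H$ be a network with $K|_P=\{(p,Wp):p\in\F^r\}$.  There is a network
$H^*$ with $r$ marks and $c(H^*)\le c(H)-(r-q)$ whose kernel can be
identified with $\F^q$ so that $\supp\zeta=\{i:(W^\top\zeta)_i\ne0\}$.
\end{proposition}

\begin{proof}
Among the networks with this projection and no larger cost, take $H$ with
the fewest rows plus columns.  Its rows are independent.  Also $K_P=0$: if
$x\in K_P$ has $x_v\ne0$, deleting column $v$ leaves $K|_P$ unchanged,
because multiples of $x$ can be subtracted from any solution.  Each node
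outside $P$ has degree at least two, since otherwise it could be removed,
together with its row if it has one.  Each row has length at least two,
since a node forced to vanish lies outside $P$ and could be deleted.  Each
node of $P$ has positive degree, since $K|_P$ contains no unit vector.

Let $H$ have $N$ rows, $e$ nonzero entries, and $h$ nodes outside $P$.
Then $c(H)=e-2N$, and $\dim K=r$ gives $N=h+q$.  The network $H^*$ has a
node $y_j$ for each row of $H$, and nodes $z_1,\dots,z_r$ with mark $i$ on
$z_i$.  Its equations are $(y^\top H)_v=0$ for $v\notin P$, and
$(y^\top H)_{p_i}=z_i$.  These $h+r$ rows each have length at least two,
and their total length is at most $e-q+r$.  Hence
\[
c(H^*)\le e-q+r-2(h+r)=c(H)+q-r .
\]
The map $y\mapsto y^\top H$ is injective with image $K^\perp$.  It
therefore identifies $\ker H^*$ with
$(K|_P)^\perp=\{(-W^\top\zeta,\zeta):\zeta\in\F^q\}$, and
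$z=-W^\top\zeta$.
\end{proof}

\section{Elimination in marked networks}\label{sec:method}

Call a subspace of $K$ \emph{$k$-heavy} if each of its subspaces $S$ of
dimension one or two has $\wt(S)\ge k\dim S$.  The next lemma says that any
shortfall of weight in higher dimension is paid for by additions, and that
these additions can be removed without disturbing the nodes of $P$.

\begin{lemma}[elimination]\label{lem:elim}
Let $k\ge3$ be an integer and $\rho=(k-1)/2$.  If $K_P$ is $k$-heavy, there
is a network $H'$ containing the nodes $P$, with the same projection to $P$
and with $c(H')\le c(H)$, such that
\[
\rho\,\bigl(c(H)-c(H')\bigr)\ \ge\ k\dim K_P-\wt(K_P).
\]
In particular, if $K$ is $k$-heavy, then $\wt(K)+\rho\,c(H)\ge k\dim K$.
\end{lemma}

\begin{proof}
We use induction on the number of nodes; if $K_P=0$, take $H'=H$.  Call a
node \emph{active} if some vector of $K_P$ is nonzero on it.  Active nodes
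lie outside $P$, and a row containing one contains at least two.

Apply the first available step below.  Each step removes one node,
preserves $K|_P$, and does not raise the cost.  It replaces $K_P$ by a copy
of a subspace of $K_P$ with the same supports, so heaviness persists.  It
suffices to check that $\wt(K_P)+\rho\,c(H)$ falls by at least $k$ whenever
$\dim K_P$ falls by one.

\emph{Step 1: a row of length two contains active nodes $v,v'$.}
Substitute for $v$ in the other rows, remove $v$ and this row, and move the
marks of $v$ to $v'$.  No row gets longer, and the dimension and weight of
$K_P$ are unchanged.  In the remaining steps, every row containing an
active node has length at least three.

\emph{Step 2: an unmarked active node $v$ has degree at most two.}  The
degree is positive, or the unit vector at $v$ would have weight zero.
Solve one row for $v$, substitute in the other row if there is one, and
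remove $v$ and the solved row.  Two rows of lengths $s,s'$ become one row
of cost at most $(s-2)+(s'-2)$.  Again the dimension and weight are
unchanged.

\emph{Step 3: an active node $v$ has $\mu(v)+\rho\deg v\ge k$.}  Delete its
column, which imposes $x_v=0$.  As in Proposition~\ref{prop:transpose},
this preserves $K|_P$.  The dimension of $K_P$ falls by one, its weight by
at least $\mu(v)$, and the cost by $\deg v$.

\emph{Step 4: none of the above applies.}  An unmarked active node would
have degree at least three and fall under Step~3, since $3\rho\ge k$.  A
marked active node of degree at least two would too, since $1+2\rho=k$.  So
would one of degree zero, which has at least $k$ marks by heaviness.  Thus
every active node has degree one and $\mu(v)<k-\rho$, that is,
$\mu(v)\le k/2$.

Take a row containing an active node.  Three active nodes in this row would
carry a two-dimensional subspace of $K_P$ of weight at most $3k/2<2k$.  So
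the row has exactly two, $v$ and $v'$.  They carry a nonzero vector of
$K_P$, whence $\mu(v)+\mu(v')\ge k$.  Delete column $v$.  The dimension
falls by one and $v'$ becomes inactive, so the weight falls by at least $k$.
\end{proof}

For $k=2$ we have $3\rho<k$, and a further hypothesis is needed.  Say that
$K$ has the \emph{pair property} if, whenever $x_1,\dots,x_s\in K$ have
pairwise disjoint supports of size two, every $x\in K$ supported in their
union lies in their span.

\begin{lemma}[the case $k=2$]\label{lem:two}
If $K$ is $2$-heavy and has the pair property, then
$\wt(K)+\frac12c(H)\ge2\dim K$.
\end{lemma}

\begin{proof}
Take a counterexample with the fewest rows plus columns, and put
$P=\emptyset$.  Its rows are independent and all its nodes are active.
Both hypotheses pass to subspaces, so none of Steps 1--3 applies with
$k=2$ and $\rho=\frac12$.  Hence every row has length at least three, and
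each node is either unmarked of degree three, or has one mark and degree
one.  By heaviness, no row has three marked nodes.

Let there be $h$ unmarked nodes, and $N_j$ rows with exactly $j$ marked
nodes.  With $N=N_0+N_1+N_2$ and $M=\wt(K)=N_1+2N_2$, we have
$\dim K=M+h-N$ and $c(H)=M+3h-2N$.  Thus
\[
0>M+\tfrac12c(H)-2\dim K=\tfrac12(2N_0+N_1-h),
\]
and so $h>N_0+N_1$.  Set the marked nodes of the $N_1$ rows to zero.  Some
nonzero assignment to the unmarked nodes then satisfies all $N_0+N_1$ rows
with at most one mark.  Each remaining row can be satisfied through its own
marked nodes, which gives a vector $x\in K$.

The two marked nodes of each remaining row carry a vector of $K$ with
support of size two.  These supports are disjoint and cover $\supp x$.  By
the pair property, $x$ is a combination of these vectors, and so it
vanishes on the unmarked nodes.  This is a contradiction.
\end{proof}

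\section{The weights of matrix multiplication}\label{sec:weights}

We now check the hypotheses for an arbitrary identity~\eqref{eq:quad}.  The
\emph{row span} of a space of matrices is the sum of their row spaces, and
the \emph{column span} is defined likewise.  If the space has dimension
$j\le2$, one of the two spans has dimension at least $j$.

For $Z\in\F^{l\times n}$, put $w_i(Z)=\tr(Z^\top W_i)$, so that
\begin{equation}\label{eq:fz}
f_Z:=\tr(Z^\top AB)=\sum_i w_i(Z)\,u_iv_i .
\end{equation}
Define $\supp Z=\{i:w_i(Z)\ne0\}$.  For the network of a program, these are
the supports given by Proposition~\ref{prop:transpose}.

\begin{lemma}[output weights]\label{lem:out}
With these supports, $\F^{l\times n}$ is $m$-heavy.  If $m=2$, it has the
pair property.
\end{lemma}

\begin{proof}
Let $S$ be a subspace whose row span has dimension $s$, and let $I$ be the
union of its supports.  We show $|I|\ge ms$ by the substitution argument
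of~\cite{Win70}; the column span is symmetric.  Choose a space $Y$ of
$m\times n$ matrices, of dimension $ms$, in which no nonzero $B$ has
$BZ^\top=0$ for all $Z\in S$.  Regard $Y$ as a subspace of $X$.

Choose a maximal set $J\subseteq I$, together with one factor of each
product in $J$, such that the chosen factors are independent on $Y$.
Rename them $u_i$.  If $|J|<ms$, some nonzero $y\in Y$ is annihilated by
all of them.  By maximality, $y$ is also annihilated by both factors of
every product in $I\setminus J$.  Polarizing~\eqref{eq:fz} gives, for
$Z\in S$ and $x=(A,B)\in X$,
\[
\tr(Z^\top Ay)=\sum_{i\in J}w_i(Z)\,v_i(y)\,u_i(x).
\]
The left side vanishes for $x\in Y$, so independence forces every
coefficient $w_i(Z)v_i(y)$ to be zero.  Then the left side vanishes for all
$A$, so $yZ^\top=0$ for all $Z\in S$.  This contradicts the choice of $Y$.

Now let $m=2$, and let $Z_1,Z_2,\dots$ have disjoint supports of size two.
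By the first part each has rank one, say $Z_j=a_jb_j^\top$.  The partial
derivatives of $f_{Z_j}=(a_j^\top A)(Bb_j)$ span the four-dimensional space
generated by the entries of $a_j^\top A$ and $Bb_j$.  They also lie in the
span of the four factors of the two products in $\supp Z_j$, so the two
spaces coincide.  The part of either product that is bilinear in $A$ and
$B$ therefore has the form $a_j^\top ANBb_j$ with $N\in\F^{2\times2}$.

If $Z$ is supported in the union of these supports, taking bilinear parts
gives $f_Z=\sum_j a_j^\top AN_jBb_j$ for suitable $N_j$.  Compare the
coefficients of the monomials that involve the first column of $A$ and the
first row of $B$.  This yields $Z=\sum_j(N_j)_{11}Z_j$.
\end{proof}

On the input side we use $2r$ marks, one for each form $u_i$ and each form
$v_i$.  The support of $x\in X$ consists of the marks whose forms do not
vanish at $x$.

\begin{lemma}[input weights]\label{lem:in}
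If $l=n$, then $X$ is $n$-heavy with these supports.
\end{lemma}

\begin{proof}
Let $S\subseteq X$ have dimension $j\le2$ and weight $w$.  For
$x=(A,B)\in S$ and $x'=(A',B')\in X$, polarizing~\eqref{eq:quad} gives
\[
\beta(x,x'):=AB'+A'B=\sum_i\bigl(u_i(x)v_i(x')+v_i(x)u_i(x')\bigr)W_i .
\]
At most $w$ of the $2r$ terms survive on $S$.  So the values of $\beta$
span a space of dimension at most $w$, and the space of $x'$ with
$\beta(S,x')=0$ has codimension at most $w$.

Suppose the $A$-parts of $S$ form a space of dimension $j$, and restrict to
$A'=0$.  The first bound shows that $w$ is at least $n$ times the dimension
of their column span, and the second shows the same for their row span.
Hence $w\ge jn$.  The $B$-parts are symmetric.

In the only remaining case, $j=2$ and $S$ is spanned by nonzero vectors
$(A_0,0)$ and $(0,B_0)$.  Then $\beta(S,x')=0$ means $A_0B'=0$ and
$A'B_0=0$, which are at least $2n$ independent conditions.
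\end{proof}

\section{The price of a saved multiplication}\label{sec:result}

\begin{theorem}\label{thm:main}
A constant-free program for $\langle l,m,n\rangle$, $l,m,n\ge2$, over any
field, with $r$ effective multiplications and $t$ additions, satisfies
\[
t\ \ge\ (r-ln)+\kappa\,\sigma,\qquad \sigma=\max(lmn-r,0),
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\kappa=\frac2{m-1}$, for every program;
\item[(b)] $\kappa=\frac2{m-1}+\frac4{n-1}$, for every program, if
  $l=n\ge3$;
\item[(c)] $\kappa=\frac2{l-1}+\frac2{m-1}+\frac2{n-1}$, for every bilinear
  program.
\end{enumerate}
In case (c), the $A$-stage, the $B$-stage and the output stage use at least
$\frac{2\sigma}{n-1}$, $\frac{2\sigma}{l-1}$ and
$r-ln+\frac{2\sigma}{m-1}$ additions respectively.
\end{theorem}

\begin{proof}
(a) Let $H$ be any network with $K|_P=\{(p,Wp)\}$, and take $H^*$ from
Proposition~\ref{prop:transpose}.  Its kernel has dimension $ln$ and weight
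at most $r$.  By Lemma~\ref{lem:out}, we may apply Lemma~\ref{lem:elim}
with $k=m$ if $m\ge3$, and Lemma~\ref{lem:two} if $m=2$.  Either gives
$r+\frac{m-1}2c(H^*)\ge lmn$.  Since also $c(H^*)\ge0$,
\begin{equation}\label{eq:outbound}
c(H)\ \ge\ r-ln+c(H^*)\ \ge\ r-ln+\frac{2\sigma}{m-1}.
\end{equation}
Apply this to the network~\eqref{eq:net} of the program.

(b) In that network, place a mark on each factor of each effective
multiplication.  The space $K_P\cong X$ has dimension $2mn$ and weight at
most $2r$, and it is $n$-heavy by Lemma~\ref{lem:in}.
Lemma~\ref{lem:elim} produces a network $H'$ with the same projection to
$P$ and
\[
c(H')\ \le\ t-\frac{4\sigma}{n-1}.
\]
Now apply~\eqref{eq:outbound} to $H'$.

(c) Inequality~\eqref{eq:outbound} applies to the output stage alone.  The
$A$-stage is a network with kernel $\F^{l\times m}$; mark the $r$ forms
$u_i$.  Since $\tr(Z^\top AB)=\tr(A^\top ZB^\top)$, identity~\eqref{eq:fz}
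is also an identity for the product $ZB^\top$, of inner dimension $n$, with
the $u_i(A)$ as its output coefficients.  Lemma~\ref{lem:out} thus applies
with $n$ in place of $m$.  Lemma~\ref{lem:elim} or~\ref{lem:two} then shows
that the stage costs at least $2\sigma/(n-1)$.  The $B$-stage is symmetric.
\end{proof}

\begin{corollary}[schoolbook optimality]\label{cor:opt}
Let an addition cost $1$ and a multiplication cost $\theta$.  In each case
of Theorem~\ref{thm:main}, the schoolbook method has minimum cost among the
programs of that case whenever $0\le\theta\le\kappa-1$.
\end{corollary}

\begin{proof}
The cost is at least $t+\theta r\ge(1+\theta)r-ln+\kappa\sigma$.  Since
$r\ge lmn-\sigma$, this is at least the schoolbook cost
$(1+\theta)lmn-ln$ plus $(\kappa-1-\theta)\sigma\ge0$.
\end{proof}

So the schoolbook method minimizes additions when $\kappa\ge1$, and
operations when $\kappa\ge2$.  For square matrices of size $n\ge3$ we have
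$\kappa=6/(n-1)$, and case (a) covers $n=2$.  Table~\ref{tab:exact} lists
consequences.

\begin{table}[ht]
\centering
\caption{Exact complexities over every field, with or without basis
changes.  All sides are at least $2$, and ``all'' means all constant-free
programs.}\label{tab:exact}
\small
\begin{tabular}{llll}
\toprule
format & programs & quantity & exact minimum\\
\midrule
$\langle4,4,4\rangle$ & all & operations & $\mathbf{112}$\\
$\langle5,3,5\rangle$ & all & operations & $125$\\
$\langle l,2,n\rangle$ & all & operations & $3ln$\\
$\langle3,m,3\rangle$ & all & operations & $18m-9$\\
$\frac1{l-1}+\frac1{m-1}+\frac1{n-1}\ge1$ & bilinear & operations & $2lmn-ln$\\
\midrule
$\langle n,n,n\rangle$, $n\le7$ & all & additions & $n^3-n^2$\\
$\langle l,3,n\rangle$ & all & additions & $2ln$\\
$\langle n,m,n\rangle$, $3\le n\le5$ & all & additions & $(m-1)n^2$\\
$\frac1{l-1}+\frac1{m-1}+\frac1{n-1}\ge\frac12$ & bilinear & additions & $lmn-ln$\\
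\bottomrule
\end{tabular}
\end{table}

The format $\langle4,4,4\rangle$ has $\kappa=2$ exactly, so the corollary
leaves room for a fast program to tie.  A closer look at the last
elimination step excludes this.

\begin{proposition}[no ties at size four]\label{prop:strict}
Every constant-free program for $\langle4,4,4\rangle$ with $112$ operations
has $64$ multiplications and $48$ additions.
\end{proposition}

\begin{proof}
We claim that if $K$ is $4$-heavy and $\wt(K)<4\dim K$, then
$\wt(K)+\frac32c(H)>4\dim K$.  Applied to $H^*$, the claim makes
\eqref{eq:outbound} strict when $\sigma>0$, and the proof of case (b) then
gives $r+t>112$.  So a program with $112$ operations has $r\ge64$ and
$t\ge r-16\ge48$, as required.

To prove the claim, take a counterexample with the fewest rows plus
columns.  By Lemma~\ref{lem:elim} it has $\wt(K)+\frac32c(H)=4\dim K$, so
$c(H)>0$.  All its nodes are active, it has no zero row, and Steps 1 and 2
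do not apply.  Thus every row has length at least three, and Step~3 or~4
deletes a node $v$.

The resulting network $H_1$, with kernel $K_1$, satisfies
$\wt(K_1)+\frac32c(H_1)\le4\dim K_1$, with equality by
Lemma~\ref{lem:elim}.  By minimality $\wt(K_1)\ge4\dim K_1$, so $c(H_1)=0$.
Therefore
\[
\wt(K)-\wt(K_1)+\tfrac32c(H)=4,
\]
and integrality forces $c(H)=2$.  So $H$ has exactly two rows, both of
length three and both containing $v$, and $\wt(K)=4\dim K-3$.

Each node outside these rows adds one to the dimension and at least four to
the weight.  The nodes inside them thus carry a nonzero subspace $S$ with
$\wt(S)\le4\dim S-3$.  By heaviness $\dim S\ge3$.  Hence the rows meet only
in $v$, $\dim S=3$, and $\wt(S)\le9$.  Setting any one of the four other
nodes to zero leaves a two-dimensional subspace, of weight at least $8$, so
each of these nodes has at most one mark.  But the two that lie in the
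first row carry a nonzero vector of $K$, of weight at most two.  This
contradicts heaviness.
\end{proof}

\section{Where the schoolbook method loses}\label{sec:loses}

Apply one step of the Karstadt--Schwartz scheme~\cite{KS20}, whose stages
use $3$, $3$ and $6$ additions, to the format $\langle2a,2b,2c\rangle$, and
multiply the blocks by the schoolbook method.  This takes $7abc$
multiplications and $7abc+3ab+3bc-ac$ additions.  Compared with the
schoolbook method, it saves
\[
2abc-3(ab+bc+ac)\ \text{operations}\qquad\text{and}\qquad
abc-3(ab+bc+ac)\ \text{additions}.
\]
The first quantity is positive for $\langle10,10,10\rangle$ and
$\langle26,4,26\rangle$, and the second for $\langle20,20,20\rangle$.

In our model, therefore, the smallest square size at which the schoolbook
method wastes an operation lies between $5$ and $10$.  The smallest at
which it wastes an addition lies between $8$ and $20$.  The smallest inner
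dimension $m\ge2$ at which it wastes an operation in some format is $3$ or
$4$.

For calibration, Theorem~\ref{thm:main} gives $9$ additions for rank-7
$2\times2$ schemes, against the optimum $12$.  It gives $26$ for rank-23
$3\times3$ schemes, against the $51$ of~\cite{SP26,Sid26}.  It thus does not
compete with bounds tailored to one rank; its use is that it holds at all
ranks at once.  The output bound~\eqref{eq:outbound} is asymptotically
sharp for $m=2$.  Winograd's identity~\cite{Win68}
\[
(AB)_{ij}=(A_{i1}+B_{2j})(A_{i2}+B_{1j})-A_{i1}A_{i2}-B_{1j}B_{2j}
\]
computes $\langle n,2,n\rangle$ with $r=n^2+2n$ and an output stage of
$2n^2$ additions, where~\eqref{eq:outbound} requires $2n^2-2n$.

\section{Open problems}

(1)~Is $225$ operations optimal for $5\times5$ matrices, and is $10$ the
first size at which the schoolbook method loses when bases are free?
(2)~Does inner dimension three always take $5ln$ operations?  For bilinear
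programs, an output leg bound of $2\sigma$ in place of $\sigma$ would
suffice.  (3)~Does the count $112$ survive additive constants or division?
A product such as $(1+f)g$ acts as an addition on linear and quadratic
parts, so the inequality $c(H)\le t$ in~\eqref{eq:net} no longer follows.
(4)~Does case (c) of Theorem~\ref{thm:main} hold for all constant-free
programs when $l\ne n$?

\begin{thebibliography}{99}\small
\bibitem{Bl03} M.~Bl\"aser, On the complexity of the multiplication of
matrices of small formats, \emph{J. Complexity} 19 (2003).
\bibitem{BD78} R.~W. Brockett and D.~Dobkin, On the optimal evaluation of a
set of bilinear forms, \emph{Linear Algebra Appl.} 19 (1978).
\bibitem{Bsh95} N.~H. Bshouty, On the additive complexity of $2\times2$
matrix multiplication, \emph{Inform. Process. Lett.} 56 (1995).
\bibitem{DPS25} J.-G. Dumas, C.~Pernet and A.~Sedoglavic, A non-commutative
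algorithm for multiplying $4\times4$ matrices using 48 non-complex
multiplications, arXiv:2506.13242.
\bibitem{Faw22} A.~Fawzi et al., Discovering faster matrix multiplication
algorithms with reinforcement learning, \emph{Nature} 610 (2022).
\bibitem{KKB88} M.~Kaminski, D.~G. Kirkpatrick and N.~H. Bshouty, Addition
requirements for matrix and transposed matrix products,
\emph{J. Algorithms} 9 (1988).
\bibitem{KS20} E.~Karstadt and O.~Schwartz, Matrix multiplication, a little
faster, \emph{J. ACM} 67 (2020).
\bibitem{Kir72} D.~G. Kirkpatrick, On the additions necessary to compute
certain functions, \emph{Proc. STOC} (1972).
\bibitem{LW77} A.~Lempel and S.~Winograd, A new approach to
error-correcting codes, \emph{IEEE Trans. Inform. Theory} 23 (1977).
\bibitem{Nie26} H.~Nielsen, A 52-addition, rank-23 scheme for exact
$3\times3$ matrix multiplication, arXiv:2609.06588.
\bibitem{Opt26} \emph{Optimal $3\times3$ matrix multiplication over
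$\mathbb Z$}, arXiv:2612.19539.
\bibitem{Pro76} R.~L. Probert, On the additive complexity of matrix
multiplication, \emph{SIAM J. Comput.} 5 (1976).
\bibitem{Raz03} R.~Raz, On the complexity of matrix product,
\emph{SIAM J. Comput.} 32 (2003).
\bibitem{Ser25} I.~S. Sergeev, Lower bounds for additive complexity of
linear operators and bilinear algorithms for matrix and polynomial
multiplication over GF(2), \emph{Math. Notes} 118 (2025), 848--862.
\bibitem{Sid26} G.~Sidebottom, 51 additions per recursive step for rank-23
$3\times3$ matrix multiplication, machine-checked over arbitrary rings,
arXiv:2611.12907.
\bibitem{SP26} J.~Stapleton and A.~Perminov, A 51-addition
alternative-basis kernel for rank-23 $3\times3$ matrix multiplication,
arXiv:2609.32388.
\bibitem{Str73} V.~Strassen, Vermeidung von Divisionen,
\emph{J. Reine Angew. Math.} 264 (1973).
\bibitem{Win68} S.~Winograd, A new algorithm for inner product,
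\emph{IEEE Trans. Comput.} C-17 (1968).
\bibitem{Win70} S.~Winograd, On the number of multiplications necessary to
compute certain functions, \emph{Comm. Pure Appl. Math.} 23 (1970).
\end{thebibliography}

\end{document}
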